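# SPLINES VERSUS LOCAL SMOOTHERS: THE COST OF RESIDUALS THAT SUM TO ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing spline behaves much like a kernel estimate, and one might hope that a well chosen roughness penalty would make it as accurate as the best one. An obstacle is that its residuals sum to zero whenever the penalty ignores constants. This paper finds the exact asymptotic minimax constant among all estimates, linear or not, whose residuals sum to zero. The setting is normal errors, a regular design, a Hölder class of order $s\ge1$ and uniform error scaled by the local rate of convergence. If $s$ is not an even integer, the constant equals the unrestricted one. For $s=2$ it is strictly larger, and at least 12% more observations are needed. For $s=2$ and a uniform design density, the ordinary cubic spline comes within 1% of this bound. A second result concerns linear smoothers and the worst root mean squared error over Taylor classes, averaged over the design. Here there is a loss exactly when $s$ is an even integer, and for $s=2$ it is a factor of $\sqrt2$ in the sample size.

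*Key words and phrases.* Nonparametric regression, spline, equivalent kernel, minimax constant, optimal recovery.

## 1. Introduction

Consider observations

$$Z_j=\theta(t_j)+\varepsilon_j,\qquad 1\le j\le n,\tag{1.1}$$

at fixed points of $[0,1]$, with independent $N(0,\sigma^2)$ errors. One can estimate $\theta$ by a local average of the data, or by minimizing

$$\frac1n\sum_{j=1}^n\big(Z_j-\xi(t_j)\big)^2+J(\xi)\tag{1.2}$$

for a roughness penalty $J$. The choice $J(\xi)=\lambda\int(\xi'')^2$ gives the cubic smoothing spline.

Following Silverman (1984), Nychka (1995) showed how close these two methods are. He bounded the distance between the spline weights and an equivalent kernel and deduced the bias and variance of the first order spline. He also argued that splines are comparable in pointwise accuracy to the local regression estimates of Fan (1993). Eggermont and LaRiccia (2006) later obtained uniform error bounds of kernel type for higher order splines with random designs.

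Fan's estimate, however, attains the best constant among linear estimates, as well as the best rate. This article asks how far the comparison extends to constants when the penalty may be chosen freely. For integrated or summed squared error over a Sobolev class, variants of the spline do attain optimal constants [Speckman (1985), Nussbaum (1985)]. The answer is different when accuracy is required at every point.

*The role of the residuals.* Call an estimate **balanced** if, for all data,

$$\sum_{j=1}^n\big(Z_j-\hat\theta(t_j)\big)=0.\tag{1.3}$$

If $J(\xi+c)=J(\xi)$ for constants $c$, then every minimizer of (1.2) is balanced, as one sees by minimizing over $c$. The penalty need not be quadratic or convex, and it may depend on the data. Thus (1.3) holds for splines of every order, cross-validated splines, spatially varying penalties, total variation penalties and regression splines with free knots.

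To see why (1.3) can be costly, suppose that $|\theta''|\le L$ and that $\theta''=L/2$ at most places. There is then more room for a narrow peak than for a narrow dip, and the noise will hide a few such peaks. An estimate with a positive kernel overshoots a convex curve, which protects it against them. A balanced estimate cannot overshoot on average. Theorem 2.1 determines the value of the lost protection.

*Related work.* The unrestricted minimax constant for uniform error is due to Korostelev (1993) and Donoho (1994). Gaïffas (2007) obtained it for random designs, with the local scaling used here. For $s=2$ the associated extremal problem is treated by Zhao (1997) and Leonov (1999). The pointwise linear theory is due to Sacks and Ylvisaker (1978) and Fan (1993); see also Armstrong and Kolesár (2020). None of these results imposes (1.3).

Balance is a simple form of the plug-in property of Bickel and Ritov (2003). In density estimation that property is compatible with the optimal uniform *rate* [Giné and Nickl (2009)]. To my knowledge its conflict with the optimal *constant*, and the constrained constants found below, are new.

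*Outline.* Section 2 states three theorems. Section 3 expresses the constants in terms of kernels, and Section 4 proves the main theorem. Section 5 applies Nychka's bounds to the cubic spline, and Section 6 treats mean squared error. Section 7 lists what remains open.

## 2. Main results

**2.1. Definitions and assumptions.** Fix $s\ge1$ and $L>0$. Let $k$ be the largest integer less than $s$, and let $d=\lfloor s\rfloor$. For a function on an interval, put

$$[g]=\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{s-k}},$$

and let $\|g\|$ be its $L_2$ norm. The Hölder class $\Theta$ consists of the functions on $[0,1]$ with $[\theta]\le L$. Let $F_n$ be the empirical distribution function of the design.

**ASSUMPTION A (Regular design).** There is a distribution $F$ with a continuous, strictly positive density $f$ on $[0,1]$ such that $D_n=\sup|F_n-F|=o(n^{-1/(2s+1)})$.

This holds for equally spaced points and for almost every random sample from $f$. Define

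$$h=\left(\frac{2\sigma^2\log n}{(2s+1)L^2n}\right)^{1/(2s+1)},\qquad h(t)=hf(t)^{-1/(2s+1)},\qquad e(t)=Lh(t)^s.$$

The uniform error and the imbalance of an estimate are measured in units of the local rate $e(t)$:

$$\ell=\sup_{0\le t\le1}\frac{|\hat\theta(t)-\theta(t)|}{e(t)},\qquad \Delta=\frac{\big|\sum_j(Z_j-\hat\theta(t_j))\big|}{\sum_je(t_j)}.$$

When $f\equiv1$, $\ell$ is a multiple of the usual supremum norm. Two constants are defined by extremal problems on the real line:

$$M=\sup\{\psi(0):\|\psi\|\le1,\ [\psi]\le1\},$$

$$M^*=\sup\{\psi(0):\|\psi\|\le1,\ [\psi+p]\le1\text{ for some polynomial }p\text{ of degree}\le d\}.$$

**2.2. The main lower bound.**

**THEOREM 2.1.** *Suppose that Assumption A holds.*

(i) *Every sequence of estimates satisfies*
$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta}E_\theta(\ell+\Delta)\ge M^*.$$

(ii) *As $n\to\infty$,*
$$\inf_{\hat\theta\ \mathrm{balanced}}\ \sup_{\theta\in\Theta}E_\theta\ell\to M^*,\qquad \inf_{\hat\theta}\ \sup_{\theta\in\Theta}E_\theta\ell\to M.$$
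*Both limits are attained by linear estimates that depend on $s,L,\sigma$ and $f$.*

(iii) *If $s$ is not an even integer, then $M^*=M$. If $s=2$, then*
$$M<0.8484,\qquad 0.8882<M^*<0.8963.$$

The second limit in (ii) is the result of Donoho and Gaïffas, included for the present designs.

For $s=2$ the risk is proportional to $(\log n/n)^{2/5}$, and $(0.8882/0.8484)^{5/2}>1.12$. Hence a balanced estimate asymptotically needs at least 12% more observations than the best estimate. The proof shows that the Epanechnikov kernel already gives this advantage.

Part (i) also restricts efficient estimates. For $s=2$, any estimate that attains $M$ has a worst expected imbalance of at least $M^*-M-o(1)$. The average of its fitted values therefore estimates the average of the $\theta(t_j)$ only at the rate $(\log n/n)^{2/5}$, although the sample mean achieves $n^{-1/2}$.

**2.3. The cubic smoothing spline.** Put

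$$B_0=\frac{e^{-\pi/4}}{\sqrt2\,(1-e^{-\pi})},\qquad c_0=\left(\frac{\sqrt{3/8}}{4B_0}\right)^{2/5}.$$

**THEOREM 2.2.** *Let $s=2$ and suppose that Assumption A holds with $f\equiv1$. The cubic smoothing spline with $\lambda=(c_0h)^4/4$ satisfies*

$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}E_\theta\ell\le5B_0c_0^2<0.8963<1.01\,M^*.$$

In this setting, no penalty that ignores constants, however adaptive, improves on the asymptotic maximum risk of the cubic spline by as much as 1%.

**2.4. The mean squared error of a linear smoother.** Let $\hat\theta(t_i)=\sum_jS_{ij}Z_j$ for a nonrandom matrix $S$. Balance means that each column of $S$ sums to 1.

The Taylor class at $t$ consists of those $\theta$ for which some polynomial $q$ of degree at most $k$ satisfies $|\theta(\tau)-q(\tau)|\le L|\tau-t|^s$ on $[0,1]$. For $s=2$ this is the smoothness condition of Fan (1993). Let $R_i(S)$ be the largest root mean squared error of $\hat\theta(t_i)$ over the Taylor class at $t_i$, and set

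$$R(S)=\frac1n\sum_iR_i(S),\qquad \kappa_n=\frac{\inf\{R(S):S\text{ balanced}\}}{\inf_SR(S)}.$$

**THEOREM 2.3.** *Suppose that Assumption A holds.*

(i) *If $s$ is not an even integer, then $\kappa_n\to1$.*

(ii) *If $s$ is an even integer, then $\liminf\kappa_n>1$.*

(iii) *If $s=2$, then $\kappa_n\to2^{1/5}$.*

*The same conclusions hold with "symmetric" in place of "balanced."*

Because the risk in (iii) is proportional to $n^{-2/5}$, the loss is a factor of $\sqrt2$ in the sample size. Every fixed quadratic penalty gives a symmetric $S$. So does every linear estimate that is admissible for summed squared error [Cohen (1966)].

## 3. Kernel representation of the constants

Let $\mathscr K_m$ be the set of compactly supported Lipschitz functions $K$ such that $\int Kq=q(0)$ for all polynomials $q$ of degree at most $m$. The worst bias of a kernel is

$$B(K)=\sup\Big\{\Big|\int Kg-g(0)\Big|:[g]\le1\Big\}.$$

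**LEMMA 3.1.**

(i) *We have*
$$M=\inf_{K\in\mathscr K_k}\{B(K)+\|K\|\},\qquad M^*=\inf_{K\in\mathscr K_d}\{B(K)+\|K\|\}.$$

(ii) *The supremum $M^*$ is unchanged if one requires that $\psi$ have compact support, $\|\psi\|<1$, $[p]\le1$ and $p(x)=ax^s$, with $a=0$ unless $s$ is an integer. The same holds for $M$ with $p=0$.*

For $M$ this is the optimal recovery duality used by Donoho (1994). A proof of both cases is in the Appendix.

**PROOF OF THEOREM 2.1(iii).** If $s$ is not an integer, adding $p$ does not change the seminorm. If $s$ is odd and $[\psi+ax^s]\le1$, then $[\psi(-\,\cdot)-ax^s]\le1$, so the even part of $\psi$ is feasible for $M$. In both cases $M^*=M$.

Let $s=2$. Replacing $K$ by $c^{-1}K(\cdot/c)$ gives the value $B(K)c^2+\|K\|c^{-1/2}$, whose minimum over $c$ is

$$\tfrac54\big(4B(K)\|K\|^4\big)^{1/5}.\tag{3.1}$$

For $K(x)=\frac34(1-x^2)_+$ we have $B(K)=1/10$ and $\|K\|^2=3/5$. Thus $M\le\frac54(0.144)^{1/5}<0.8484$.

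For the lower bound on $M^*$, let $\varphi$ be the even function with

$$4\varphi(x)=\begin{cases}11-3x^2,&0\le x\le1,\\ (x-4)^2-1,&1\le x\le4+\sqrt3/2,\\ -3(4+2/\sqrt3-x)^2,&4+\sqrt3/2\le x\le4+2/\sqrt3,\\ 0,&x\ge4+2/\sqrt3.\end{cases}$$

It is continuously differentiable and $-3/2\le\varphi''\le1/2$. Hence $[\varphi+x^2/4]\le1$. Integration gives $\|\varphi\|^2=84/5+37\sqrt3/960$. Rescaling to $c^2\varphi(x/c)$ with $c^5\|\varphi\|^2=1$ yields

$$M^*\ge\tfrac{11}4\|\varphi\|^{-4/5}>0.8882.$$

The upper bound on $M^*$ follows from part (i) of the theorem and the risk bound in Section 5, since the spline is balanced. □

## 4. Proof of Theorem 2.1

The main step is Lemma 4.3. It constructs a prior under which no data-dependent set containing a nonnegligible fraction of the design can avoid all the peaks of $\theta$. The two lemmas before it are versions of standard tools.

**4.1. Preliminary lemmas.** For a point $t$ and a bandwidth $\rho$, let $\mu$ be the measure with mass $1/(n\rho f(t))$ at each $x_j=(t_j-t)/\rho$. Put $\chi(x)=(1-|x|)_+$.

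**LEMMA 4.1.** *Suppose that $\rho\to0$ and $D_n/\rho\to0$, uniformly in $t$.*

(i) *Uniformly in $t$, and over functions $g$ with a common compact support and a common Lipschitz constant,*
$$\int g\,d\mu=\int_{-t/\rho}^{(1-t)/\rho}g(x)\,dx+o(1).$$

(ii) *Let $K\in\mathscr K_k$ vanish outside $[-A,A]$, where $A\ge1$. For large $n$ there is a polynomial $q_t$ of degree at most $k$ such that*
$$\hat\theta(t)=\frac1{n\rho f(t)}\sum_j(K+q_t\chi)(x_j)Z_j\tag{4.1}$$
*reproduces polynomials of degree at most $k$. The coefficients of $q_t$ are bounded in terms of $K$ and $s$ alone. They tend to zero uniformly for $A\rho\le t\le1-A\rho$.*

**PROOF.** Integration by parts bounds $|\int g((\tau-t)/\rho)\,d(F_n-F)(\tau)|$ by $D_n\int|g'|$. Together with the uniform continuity of $f$, this gives (i).

In (ii) we must solve

$$\int x^iq_t\chi\,d\mu=\delta_{i0}-\int x^iK\,d\mu,\qquad0\le i\le k.$$

The range of integration in (i) contains $[0,1]$ or $[-1,0]$, so the matrix of this system is uniformly positive definite. The right side is bounded, and it is $o(1)$ when the range contains $[-A,A]$. □

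**LEMMA 4.2.** *Let $T\ge2$. Let $X(t)=\sum_ja_j(t)\varepsilon_j$ be defined on a union of at most $T$ intervals, on each of which the $a_j$ are Lipschitz. If $\operatorname{sd}X(t)\le v$ and $\int\operatorname{sd}X'(t)\,dt\le Tv$, then*

$$E\Big(\sup|X|-v\sqrt{2\log T}\Big)_+\le3v.$$

**PROOF.** Take $v=1$ and put $y=\sqrt{2\log T}$. Tilting the distribution by $e^{yX(t)}$ shifts the mean of $X'(t)$ by $y\operatorname{Cov}(X(t),X'(t))$. Hence

$$E|X'(t)|e^{yX(t)}\le e^{y^2/2}(1+y)\operatorname{sd}X'(t).$$

On each interval, bound $\sup e^{\pm yX}$ by one value plus the integral of the absolute derivative. This gives

$$E\exp\{y\max(\sup|X|,y)\}\le e^{y^2}+2Te^{y^2/2}(1+y+y^2)\le3(1+y)^2e^{y^2}.$$

Jensen's inequality now gives $E\max(\sup|X|,y)\le y+3$. □

We next construct the prior. Take $\psi$ and $p$ as in Lemma 3.1(ii), with $\psi(0)>0$. The set of allowed signs is $\Omega=\{1\}$ when $\psi$ is chosen for $M^*$. It is $\Omega=\{-1,1\}$ when $\psi$ is chosen for $M$, in which case $p=0$. Put

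$$\theta_0=Lp,\qquad g_j(t)=e(t_j)\,\psi\!\left(\frac{t-t_j}{h(t_j)}\right).$$

Divide $[0,1]$ into $N=\lfloor1/(h\log n)\rfloor$ equal blocks. Let $V_\nu$ be the set of $j$ for which $t_j$ lies in block $\nu$, at distance at least $h\sqrt{\log n}$ from its ends. By Assumption A, $|V_\nu|$ is of exact order $n/N$, uniformly in $\nu$. Only $o(n)$ indices lie in no $V_\nu$.

Let $\zeta_1,\dots,\zeta_N$ be independent, and put $\pi_n=1/\log n$. With probability $1-\pi_n$, set $\zeta_\nu=0$. Otherwise choose $\zeta_\nu$ uniformly from $V_\nu\times\Omega$. Form $\theta$ by adding $\omega g_j$ to $\theta_0$ whenever $\zeta_\nu=(j,\omega)$.

For large $n$, each added function is supported inside its block and $\theta\in\Theta$. For integer $s$ this follows from $|\psi^{(s)}+p^{(s)}|\le1$ and $|p^{(s)}|\le1$. For other $s$, only pairs of points in two different supports need checking. Such points are at least $h\sqrt{\log n}$ apart, while $g_j^{(k)}=O(h^{s-k})$.

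**LEMMA 4.3.** *There is a sequence $\gamma_n\to0$ with the following property. If $\mathscr E\subset\{1,\dots,n\}\times\Omega$ is determined by the data and has at least $\gamma_nn$ elements, then*

$$P(\zeta_\nu\in\mathscr E\text{ for some }\nu)\to1,$$

*uniformly over the rule that determines $\mathscr E$.*

**PROOF.** For $j\in V_\nu$, let $\Lambda_{j\omega}$ be the likelihood ratio of $\zeta_\nu=(j,\omega)$ to $\zeta_\nu=0$. Let $\bar\Lambda_\nu$ be its average over $V_\nu\times\Omega$. Different blocks involve different observations, so the $\zeta_\nu$ remain independent given $Z$, and

$$P(\zeta_\nu=(j,\omega)\mid Z)=\frac{\pi_n\Lambda_{j\omega}}{|V_\nu||\Omega|\,(1-\pi_n+\pi_n\bar\Lambda_\nu)}.\tag{4.2}$$

Given $\zeta_\nu=0$, the variable $\log\Lambda_{j\omega}$ is $N(-v_j^2/2,v_j^2)$. By Lemma 4.1(i), uniformly in $j$,

$$v_j^2=\sigma^{-2}\sum_ig_j(t_i)^2=\frac{nL^2h^{2s+1}}{\sigma^2}\big(\|\psi\|^2+o(1)\big)=2\big(\|\psi\|^2+o(1)\big)\log N.$$

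Choose $c>0$ with $\|\psi\|^2<1-3c$. Call $(j,\omega)$ *plausible* if $j$ belongs to some $V_\nu$ and

$$\Lambda_{j\omega}\ge N^{-1+2c},\qquad\bar\Lambda_\nu\le N^c.$$

Given $\zeta_\nu=0$, both inequalities hold with probability tending uniformly to 1. The first follows from the normal law above. The second follows from Markov's inequality, since $\bar\Lambda_\nu$ has conditional mean 1.

Because $\pi_n\to0$, the expected number of pairs that are not plausible is at most $\eta_nn$, where $\eta_n\to0$. We may assume that $\eta_n\ge1/\log n$. Set $\gamma_n=2\sqrt{\eta_n}$. With probability at least $1-\sqrt{\eta_n}$, the set $\mathscr E$ contains at least $\gamma_nn/2$ plausible pairs.

By (4.2), each plausible pair has posterior probability at least $c'\pi_nN^c/n$, for a constant $c'>0$. On the event just described, posterior independence gives

$$P(\text{no }\zeta_\nu\in\mathscr E\mid Z)\le\exp\Big(-\sum_\nu P(\zeta_\nu\in\mathscr E\mid Z)\Big)\le\exp(-c'\pi_n\gamma_nN^c/2)\to0.\qquad\square$$

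**4.2. The lower bounds.** For (i), use the prior with $\Omega=\{1\}$, and put

$$y_j=\frac{\hat\theta(t_j)-\theta_0(t_j)}{e(t_j)}.$$

Let $\mathscr E$ correspond to the $\lceil\gamma_nn\rceil$ smallest $y_j$, and let $u$ be the largest of these values. By Lemma 4.3, with probability tending to 1 some $j$ with $y_j\le u$ has $\theta(t_j)=\theta_0(t_j)+e(t_j)\psi(0)$. On this event,

$$\ell\ge\psi(0)-u.\tag{4.3}$$

Suppose that $\ell\le\psi(0)$. Then all the $|y_j|$ are bounded by a fixed constant, and all but $o(n)$ of the $y_j$ are at least $u$. Since $e(t)$ is of exact order $h^s$,

$$\sum_j\big(\hat\theta(t_j)-\theta_0(t_j)\big)\ge(u-o(1))\sum_je(t_j).$$

On the other hand, $\theta-\theta_0$ is $O(h^s)$ and is nonzero at only $O(Nnh)=o(n)$ design points. Also $\sum\varepsilon_j=o_P(nh^s)$. Thus $\sum_j(Z_j-\theta_0(t_j))=o_P(nh^s)$, and subtraction gives

$$\Delta\ge u-o_P(1).\tag{4.4}$$

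Adding (4.3) and (4.4) yields $\ell+\Delta\ge\psi(0)-o_P(1)$. This inequality is trivial when $\ell>\psi(0)$. Since $\ell+\Delta\ge0$, its expectation under the prior is at least $\psi(0)-o(1)$, uniformly over estimates. Letting $\psi(0)\uparrow M^*$ proves (i), and hence the lower bound for balanced estimates.

For unrestricted estimates use $p=0$ and $\Omega=\{-1,1\}$. The set $\mathscr E=\{(j,\omega):\omega\hat\theta(t_j)\le0\}$ has at least $n$ elements. By Lemma 4.3, $\ell\ge\psi(0)$ with probability tending to 1. Now let $\psi(0)\uparrow M$. □

**4.3. The upper bounds.** Fix $K\in\mathscr K_k$ and a small $\delta>0$. Divide $[0,1]$ into finitely many intervals $I$, with constants $c_I$ such that $|c_Ih/h(t)-1|\le\delta$ on $I$. Call $t$ a boundary point if it is within $Ah\max c_I$ of 0 or 1. Use (4.1) with $\rho=\delta h$ at boundary points and with $\rho=c_Ih$ at the other points of $I$. All bounds below are uniform over $\Theta$. Extend $\theta$ to the line by continuing $\theta^{(k)}$ as a constant on each side.

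*Bias.* Subtract from $\theta(t+\rho x)$ its Taylor polynomial of degree $k$, and divide by $L\rho^s$. The resulting functions of $x$ are uniformly bounded and uniformly Lipschitz on $[-A,A]$. By Lemma 4.1, the bias away from the boundary is $\beta(t)+o(h^s)$, where

$$\beta(t)=\int K(x)\theta(t+\rho x)\,dx-\theta(t),\qquad|\beta(t)|\le L\rho^sB(K).\tag{4.5}$$

At boundary points the absolute bias is at most $C\delta^sh^s$, with $C$ independent of $\delta$.

*Noise.* Write $X_g(t)=(n\rho)^{-1}\sum_jg(x_j)\varepsilon_j$. The random part of $f(t)\hat\theta(t)$ is $X_K(t)$ plus a combination of the $X_{x^i\chi}(t)$, whose coefficients are those of $q_t$. Away from the boundary,

$$\frac{\operatorname{sd}X_g(t)}{f(t)e(t)}=\frac{\|g\|+O(\delta)+o(1)}{\sqrt{2\log(1/h)}},\qquad\operatorname{sd}X_g'(t)=O\big(h^{-1}(nh)^{-1/2}\big).$$

On each $I$, the function $fe$ is constant up to a factor $1+O(\delta)$. Apply Lemma 4.2 with $T=O(1/h)$, and recall that the coefficients of $q_t$ tend to zero there. The noise contributes at most $\|K\|+O(\delta)+o(1)$ to $E\ell$. At the boundary the same lemma applies with $T=O(1)$, and the contribution is $o(1)$. Therefore

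$$\limsup_n\ \sup_\Theta E_\theta\ell\le B(K)+\|K\|+O(\delta).\tag{4.6}$$

*Balancing.* Now let $K\in\mathscr K_d$, and add the mean residual $\bar r$ to the estimate. The result is linear and balanced. It will still satisfy (4.6) if $E|\bar r|=o(h^s)$.

The random part of $\bar r$ has standard deviation $O((nh)^{-1/2})=o(h^s)$, and boundary points form a vanishing fraction of the design. It remains to show that $\int_I\beta\,dF_n=o(h^s)$ for each $I$, with boundary points removed.

On $I$, the function $\beta$ is $O(h^s)$ and has Lipschitz constant $O(h^{s-1})$. Replacing $F_n$ by $F$ therefore costs $O(D_nh^{s-1})=o(h^s)$. For $[u,u']\subset I$, the function $H(y)=\int_u^{u'}\theta(t+y)\,dt$ satisfies

$$|H^{(d+1)}(y)|=|\theta^{(d)}(u'+y)-\theta^{(d)}(u+y)|\le2L\quad\text{a.e.}$$

Since $K\in\mathscr K_d$,

$$\int_u^{u'}\beta=\int K(x)H(\rho x)\,dx-H(0)=O(h^{d+1})=o(h^s).$$

Uniform approximation of $f$ by step functions now gives $\int_I\beta f=o(h^s)$.

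Finally, let $\delta\to0$ and let $K$ approach the infimum in Lemma 3.1(i), both sufficiently slowly with $n$. This proves (ii). □

## 5. The uniform error of the cubic spline

This section proves Theorem 2.2. Put $\rho=c_0h$, so that $\lambda=\rho^4/4$, and write the spline as $n^{-1}\sum_jw(t,t_j)Z_j$. Let $G$ be the Green's function of $\lambda D^4+1$ on $[0,1]$, with second and third derivatives vanishing at the ends.

We use Theorem 2.1 of Nychka (1995) in the cubic case with $f\equiv1$. It gives constants $C,\alpha>0$ such that, when $\rho$ and $D_n/\rho$ are small,

$$|w|+\rho|\partial_tw|\le\frac C\rho e^{-\alpha|t-\tau|/\rho},\qquad|w-G|\le\frac{CD_n}{\rho^2}e^{-\alpha|t-\tau|/\rho}.\tag{5.1}$$

The hypothesis of that theorem consists of exponential bounds on $G$ and its derivatives. It is checked for this case in his Section 5.2, using Messer and Goldstein (1993). His convention $t_1=0$, $t_n=1$ is not used in the proof.

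**5.1. The Green's function.** Put $Y=1/\rho$, $x=t/\rho$ and $g(y)=\rho G(t,\rho y)$. Then $g''''/4+g=\delta_x$ on $[0,Y]$. The function $P=-g''/4$ vanishes with its derivative at both ends, so

$$\int g\phi-\phi(x)=\int P\phi''.\tag{5.2}$$

On the whole line, with $x=0$, the corresponding functions are

$$g_0(y)=\tfrac12e^{-|y|}(\cos y+\sin|y|),\qquad P_0(y)=\tfrac14e^{-|y|}(\cos y-\sin|y|).$$

Here $\|g_0\|^2=3/8$. Also $\int|P_0|$ is half the total variation of $e^{-y}\sin y$ on $[0,\infty)$, which gives $\int|P_0|=B_0$.

The differences $g-g_0(\cdot-x)$ and $P-P_0(\cdot-x)$ solve the homogeneous equation. They are combinations of $e^{-y}\cos y$, $e^{-y}\sin y$ and their reflections about $Y/2$. The conditions at the two ends decouple up to $O(e^{-Y})$. To this accuracy, the correction to $P_0(\cdot-x)$ from the left end is

$$-\tfrac14e^{-x-y}\big\{(\cos x-\sin x)\cos y+(3\cos x-\sin x)\sin y\big\}.$$

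Its absolute value is at most $e^{-x-y}$. Consequently, uniformly in $x$,

$$\int|P|\le B_0+e^{-x}+e^{-(Y-x)}+o(1).\tag{5.3}$$

In the same way, $\int g^2$ is bounded and tends to $3/8$ as $\min(x,Y-x)\to\infty$.

**5.2. Proof of Theorem 2.2.** Let $r(\tau)=\theta(\tau)-\theta(t)-\theta'(t)(\tau-t)$. Then $|r|\le L(\tau-t)^2/2$ and $|r'|\le L|\tau-t|$. The spline reproduces lines, so (5.1) and integration by parts give

$$E\hat\theta(t)-\theta(t)=\int wr\,dF_n=\int Gr\,d\tau+O(D_n\rho).$$

By (5.2), the absolute bias in units of $Lh^2$ is at most $c_0^2\int|P|+o(1)$. Similarly, the variance is $\sigma^2(n\rho)^{-1}(\int g^2+o(1))$. The derivative of the noise has standard deviation $O(\rho^{-1}(n\rho)^{-1/2})$.

Where $\min(x,Y-x)\ge\log n$, the scaled bias is at most $B_0c_0^2+o(1)$. By Lemma 4.2 with $T=O(1/h)$, the supremum of the scaled noise exceeds

$$\sqrt{3/8}\;c_0^{-1/2}=4B_0c_0^2$$

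by an amount with expectation $o(1)$.

On the remaining two intervals take $T=O(\log n)$. The expected supremum of the scaled noise is then $o(1)$. By (5.3), the scaled bias is at most $(B_0+1)c_0^2+o(1)$. This is less than $5B_0c_0^2$ because $B_0=0.33695\ldots>1/4$.

Thus $\sup_\Theta E\ell\le5B_0c_0^2+o(1)$. Finally,

$$5B_0c_0^2=\tfrac54(9B_0/16)^{1/5}<0.8963<1.01\times0.8882.\qquad\square$$

## 6. Proof of the bounds for the mean squared error

This section proves Theorem 2.3. Averaging the weights over tied design points preserves balance and does not increase the risk, so for lower bounds we assume this has been done. The risk $R_i(S)$ is finite only if row $i$ reproduces polynomials of degree at most $k$. In that case

$$R_i(S)^2=\Big(L\sum_j|S_{ij}||t_j-t_i|^s\Big)^2+\sigma^2\sum_jS_{ij}^2.\tag{6.1}$$

Without the averaging, the right side is still an upper bound. A symmetric matrix with finite risk reproduces constants and so is balanced. It therefore suffices to prove the lower bounds for balanced matrices and to attain them with symmetric ones.

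Put

$$\rho_i=\left(\frac{\sigma^2}{nL^2f(t_i)}\right)^{1/(2s+1)},\qquad r_n=\frac1n\sum_iL\rho_i^s,\qquad Q(K)=\Big\{\Big(\int|K||x|^s\Big)^2+\|K\|^2\Big\}^{1/2}.$$

**LEMMA 6.1.** *If $K\in\mathscr K_k$, then $\limsup\inf_SR(S)/r_n\le Q(K)$. If $K\in\mathscr K_d$ is even, the same holds with the infimum restricted to symmetric matrices.*

**PROOF.** Let $b=n^{-1/(2s+1)}$, and let $g$ be a compactly supported Lipschitz function. Say that a sequence of matrices $W$ has *profile* $g$ if, for some $C$:

- the entries are $O(1/(nb))$ and vanish for $|t_i-t_j|>Cb$;
- $n\rho_if(t_i)W_{ij}=g((t_j-t_i)/\rho_i)+o(1)$, uniformly in $j$ and in $t_i\in[Cb,1-Cb]$.

By Lemma 4.1(i) and the continuity of $f$, transposition reflects a profile and multiplication convolves profiles. If $W$ reproduces polynomials of degree at most $k$, then (6.1) gives $\limsup R(W)/r_n\le Q(g)$. The boundary rows do not matter, since they have risk $O(r_n)$ and form a vanishing fraction of the rows. The weights (4.1) have profile $K$, which proves the first assertion.

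For the second we use a symmetric form of twicing [see, for example, Newey, Hsieh and Robins (2004)]. Let $W$ be the symmetric part of a matrix with profile $K$. Take a smooth even $H\in\mathscr K_k$, and let $U$ be the matrix (4.1) for the kernel $A^{-1}H(\cdot/A)$, with $A$ large. Set

$$S=I-(I-U)^{\mathsf T}(I-W)(I-U).$$

This matrix is symmetric. It reproduces polynomials of degree at most $k$ because $I-U$ annihilates them. Expanding the product shows that its profile is

$$K+u_A-K*u_A,\qquad u_A=A^{-1}(2H-H*H)(\cdot/A).$$

Since $K\in\mathscr K_d$, the difference $u_A-K*u_A$ is $O(A^{-d-2})$, and it is supported on $|x|=O(A)$. Its $L_2$ norm tends to zero. So does its absolute moment of order $s$, which is $O(A^{s-d-1})$. Now let $A\to\infty$. □

**PROOF OF THEOREM 2.3.** Let $p$ be a polynomial of degree at most $k$, and let $|a|<1$. Define $\psi_{p,a}(x)$ to be the point nearest zero in the interval

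$$\big[\,p(x)+(a-1)|x|^s,\ \ p(x)+(a+1)|x|^s\,\big].$$

This function is Lipschitz and has compact support. Put

$$\Phi(p,a)=\frac{p(0)}{(1+\|\psi_{p,a}\|^2)^{1/2}}.$$

*A general lower bound.* For a row with finite risk, and with $x_j=(t_j-t_i)/\rho_i$,

$$p(0)=\sum_jS_{ij}p(x_j)\le\sum_jS_{ij}\psi_{p,a}(x_j)+\sum_j|S_{ij}||x_j|^s-a\sum_jS_{ij}|x_j|^s.$$

Multiply by $L\rho_i^s$. The Cauchy–Schwarz inequality, (6.1) and Lemma 4.1(i) give, uniformly in $i$ and $S$,

$$L\rho_i^sp(0)\le R_i(S)\big(1+\|\psi_{p,a}\|^2+o(1)\big)^{1/2}-aL\sum_jS_{ij}|t_j-t_i|^s.$$

If $s$ is even and $S$ is balanced, the last term sums to zero over $i$. Indeed, polynomial reproduction gives

$$\sum_i\sum_jS_{ij}(t_j-t_i)^s=\sum_i\Big(\sum_jS_{ij}t_j^s-t_i^s\Big)=0.$$

Hence

$$R(S)/r_n\ge\Phi(p,a)-o(1).\tag{6.2}$$

This holds for all $S$ when $a=0$. When $s$ is even, it holds for balanced $S$ and every fixed $|a|<1$.

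*The unrestricted problem.* We first recover the optimal kernel of Sacks and Ylvisaker (1978). For each $A$, with norms taken on $[-A,A]$,

$$|p(0)|\le CA^{-1/2}\|p\|,\qquad\|\psi_{p,0}\|\ge\|p\|-C_A.$$

Thus $\Phi(p,0)\to0$ as $p\to\infty$, and $\Phi(\cdot,0)$ attains a positive maximum $\Phi_0$. The maximizer $p$ can be taken even, because $\|\psi_{p,0}\|^2$ is convex in $p$ and invariant under reflection. Write $\psi=\psi_{p,0}$.

At $a=0$, the derivative of $\|\psi_{p,a}\|^2$ in the coefficient of $x^i$ is $2\int\psi x^i$, and its derivative in $a$ is $2\int\psi|x|^s$. Stationarity in $p$ gives

$$\int\psi x^i=0\quad(1\le i\le k),\qquad p(0)\int\psi=1+\|\psi\|^2.\tag{6.3}$$

By definition, $\psi p=\psi^2+|\psi||x|^s$. Integrating and using (6.3) gives $\int|\psi||x|^s=1$. Therefore $K_0=\psi/\int\psi$ is an even member of $\mathscr K_k$ with $Q(K_0)=\Phi_0$. By (6.2) and Lemma 6.1, $\inf_SR(S)/r_n\to\Phi_0$.

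(i) If $s$ is not an even integer, the even kernel $K_0$ belongs to $\mathscr K_d$. The second assertion of Lemma 6.1 applies.

(ii) If $s$ is even, then $x^2p(x)$ has degree at most $s$ and no constant term. Since $\int\psi x^2p>0$, equation (6.3) forces $\int\psi x^s\ne0$. Thus $\partial_a\Phi(p,0)\ne0$, and $\Phi(p,a)>\Phi_0$ for some small $a$. Apply (6.2).

(iii) If $s=2$, the maximizer is a constant $c>0$, and $\psi_{c,a}=(c-(1-a)x^2)_+$. The squared norm of this function is $\frac{16}{15}c^{5/2}(1-a)^{-1/2}$. Hence

$$\Phi\big((1-a)^{1/5}c,\ a\big)=(1-a)^{1/5}\Phi_0.$$

Letting $a\downarrow-1$ in (6.2) gives $\liminf\kappa_n\ge2^{1/5}$.

For the reverse inequality, note that $K_0\ge0$. Put $m_2=\int K_0x^2$, $\eta=m_2/A^2$ and

$$K_A=(1+\eta)K_0-\tfrac\eta2\{K_0(\cdot-A)+K_0(\cdot+A)\}.$$

This is an even member of $\mathscr K_2$. As $A\to\infty$, $\int|K_A|x^2\to2m_2$ and $\|K_A\|\to\|K_0\|$. After its bandwidth is multiplied by $2^{-2/5}$, these limits become $2^{1/5}m_2$ and $2^{1/5}\|K_0\|$. Lemma 6.1 gives $\limsup\kappa_n\le2^{1/5}$. □

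## 7. Extensions to higher orders and locally chosen smoothing parameters

For $s=4,6,\dots$, Theorem 2.1 identifies the balanced constant, but I have not proved that $M^*>M$. The corresponding strict inequality for mean squared error is Theorem 2.3(ii).

The estimates that attain $M^*$, and the symmetric matrices in Lemma 6.1, are not claimed to arise from a fixed penalty. For penalized estimates themselves, Theorems 2.1 and 2.2 determine the best uniform constant to within 1% when $s=2$ and $f\equiv1$.

The lower bounds use criteria that take the whole interval into account. They say nothing about a single prescribed point, or about the unweighted supremum norm when $f$ is not constant.

Finally, one motivation for Nychka's work was locally adaptive smoothing, and two forms of it must now be distinguished. A penalty $\int\lambda(t)\xi''(t)^2\,dt$ always produces a balanced estimate, however $\lambda(\cdot)$ is chosen. Evaluating a different spline $\hat\theta_{\lambda(t)}$ at each $t$ need not. By Theorem 2.1(i), the second method can improve on $M^*$ only if its mean residual is, in the worst case, of the same order as its uniform error.

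## APPENDIX

**PROOF OF LEMMA 3.1.** We treat $M^*$. For $M$, take $p=0$ throughout and replace $d$ by $k$. Terms of $p$ of degree at most $k$ do not affect the seminorm. We may therefore assume that $p=ax^s$, with $a=0$ unless $s$ is an integer.

(i) If $\psi$ is feasible and $K\in\mathscr K_d$, then

$$\psi(0)=\int K\psi+\Big\{(\psi+p)(0)-\int K(\psi+p)\Big\}\le\|K\|+B(K).$$

For the converse, work on $[-A,A]$ with $A\ge1$. Put $[\psi]_*=\min_p[\psi+p]$ and

$$M_A=\sup\{\psi(0):\max(\|\psi\|,[\psi]_*)\le1\}.$$

A feasible $\psi$ differs from $\sum_{i\le k}\psi^{(i)}(0)x^i/i!-p(x)$ by at most $|x|^s$. Equivalence of norms for polynomials on $[-1,1]$ then bounds $a$ and the $\psi^{(i)}(0)$, uniformly in $A$. The Arzelà–Ascoli theorem and Fatou's lemma give $\limsup_{A\to\infty}M_A\le M^*$.

Consider pairs of functions with the seminorm $\max(\|\psi_1\|,[\psi_2]_*)$. By the Hahn–Banach theorem, the functional $(\psi,\psi)\mapsto\psi(0)$ extends from the diagonal with norm $M_A$. Thus

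$$\psi(0)=\int K\psi+\Lambda(\psi),\qquad\|K\|+\sup_{[\psi]_*\le1}|\Lambda(\psi)|\le M_A,$$

for some $K\in L_2[-A,A]$ and some linear functional $\Lambda$. The functional $\Lambda$ vanishes on polynomials of degree at most $d$, so $K$ reproduces them. Since $[\cdot]_*\le[\cdot]$, we have $B(K)+\|K\|\le M_A$.

Finally, approximate $K$ in $L_2$ by Lipschitz functions $\tilde K$ supported in $[-A,A]$ and having the same moments through order $d$. Taylor's theorem gives $B(\tilde K)\le B(K)+\int|K-\tilde K||x|^s$, which completes (i).

(ii) Let $\psi$ be feasible. For $i\le k$ and $\delta>0$, Taylor's theorem and equivalence of polynomial norms give

$$|\psi^{(i)}(x)|\le C\big(\delta^{-i-1/2}\|\psi\|_{L_2[x,x+\delta]}+\delta^{s-i}[\psi]\big).$$

Thus these derivatives are bounded and tend to zero at infinity. Translating to infinity in $[\psi+p]\le1$ shows that $[p]\le1$.

Let $\phi$ be smooth and compactly supported, with $0\le\phi\le1$ and $\phi(0)=1$. Put $\phi_A=\phi(\cdot/A)$. Then

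$$(\phi_A\psi+p)^{(k)}=\phi_A\psi^{(k)}+p^{(k)}+r_A,$$

where $r_A$ and $r_A'$ are $O(1/A)$. The increment of $\phi_A\psi^{(k)}+p^{(k)}$ between $y$ and $x$ is a convex combination of the increments of $(\psi+p)^{(k)}$ and $p^{(k)}$, plus the term $\psi^{(k)}(y)(\phi_A(x)-\phi_A(y))$. Hence

$$[\phi_A\psi+p]\le1+O(A^{k-s}).$$

Multiply $\phi_A\psi$ and $p$ by any constant slightly less than 1, and take $A$ large. □
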